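\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\GLP}{G^{\rm LP}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ff}{\mathbf{f}}

\begin{document}
\begin{frontmatter}
\title{The linear programming relaxation permutation symmetry groups of design problems in all $P$- and $Q$-polynomial association schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Orthogonal arrays, block designs, subspace designs and designs in polar spaces are solutions of one integer linear program (ILP), written in different $P$- and $Q$-polynomial association schemes. These schemes have not been classified. We nevertheless determine the permutation symmetry group of the linear programming (LP) relaxation for every such scheme with $D\geq9$ classes and every strength $t\leq D-2$. It is the automorphism group of the scheme, unless $t$ is even and the scheme is the $D$-cube, the Johnson scheme $J(2D+1,D)$ or the halved $(2D+1)$-cube. The additional symmetry found by Arquette and Bulutoglu for $2$ level orthogonal arrays thus has exactly two relatives. For an arbitrary $Q$-polynomial scheme and $t\leq 2D/3$, $t\leq D-2$, we show that additional symmetries force an equation between two Krein parameters. In the same range we determine the automorphism group of the $t^{\rm th}$ power of every distance-regular graph in terms of its first two powers.
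\end{abstract}
\end{frontmatter}

\section{Introduction}
A symmetric \textit{association scheme} $\cX$ with $D$ classes on a finite set $X$ consists of nonzero symmetric $0/1$ matrices $A_0=I,A_1,\ldots,A_D$ that sum to the all ones matrix $J$ and span an algebra. This algebra has a basis of primitive idempotents $E_0=J/|X|,E_1,\ldots,E_D$. Writing $\odot$ for the Hadamard product, we have
\[
A_iA_j=\sum_h p_{ij}^hA_h,\qquad E_i\odot E_j=\frac1{|X|}\sum_h q_{ij}^hE_h,
\]
with $p_{ij}^h\geq0$ and $q_{ij}^h\geq0$. The scheme is \textit{$P$-polynomial} if $p_{ij}^h$ is zero for $h>i+j$ and positive for $h=i+j$. This means that the $A_i$ are the distance matrices of a distance-regular graph. It is \textit{$Q$-polynomial} if the \textit{Krein parameters} $q_{ij}^h$ have the same property. We use \cite{BI,BCN,DKT} as general references.

Following Delsarte~\cite{Delsarte}, a \textit{design} of size $N>0$ and \textit{strength} $t$ in a $Q$-polynomial scheme is a multiset of points whose frequency vector solves
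\begin{equation}\label{eqn:ILP}
\min\ 0:\quad \mathbf 1^{\top}\ff=N,\quad E_1\ff=\cdots=E_t\ff=\mathbf 0,\quad \ff\geq\mathbf 0,\quad \ff\in\mathbb Z^X .
\end{equation}
In the Hamming scheme $H(D,s)$ the solutions are the orthogonal arrays OA$(N,D,s,t)$. In the Johnson scheme $J(v,D)$ they are the $t$-$(v,D,\lambda)$ designs, and in the Grassmann schemes they are the subspace designs.

Let $G$ be the group of permutations of $X$ that preserve the feasible set of (\ref{eqn:ILP}), and let $\GLP$ be the corresponding group for its LP relaxation. Let $\Aut(\cX)$ be the group of permutations that commute with every $A_i$. Then
\[
\Aut(\cX)\leq\GLP\leq G .
\]
Isomorphism pruning can use any known subgroup of $G$, see Margot~\cite{Margot}, so it matters whether the first containment is strict. We call the elements of $\GLP\setminus\Aut(\cX)$ \textit{hidden symmetries}.

Arquette and Bulutoglu~\cite{AB} proved that $H(D,2)$ has hidden symmetries at strength $2$, where $\GLP\cong S_2^D\rtimes S_{D+1}$ for $D\geq4$. This is also the symmetry group of the cut polytope~\cite{DGL}. They conjectured that Hamming schemes have hidden symmetries only for $2$ levels and even strength. These symmetries reflect the extension of strength $2u$ arrays to strength $2u+1$ by Seiden and Zemach~\cite{SZ}, and they have been used to classify arrays of strength $4$, see~\cite{BR,GBR}. Alltop~\cite{Alltop} found a similar extension for block designs with $v=2D+1$.

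Related work has proceeded one family of schemes at a time. The ways of merging relations in Hamming, Johnson and other classical schemes were studied by Klin, Muzychuk, Ustimenko and others, see~\cite{FKM}. Overgroups of primitive groups are treated in~\cite{LPS}, and Miller and Perkel~\cite{MP} determined the automorphism groups of the powers of the cube. For several known families $\GLP$ can be extracted from such results, and we claim no priority for those instances. These methods start from a known scheme or a known group. However, the classification of $P$- and $Q$-polynomial schemes is open, and such a scheme need not have a transitive automorphism group, as the twisted Grassmann graphs show~\cite{DKT}.

In this paper we find the hidden symmetries without knowing the scheme. We show that the equality constraints in (\ref{eqn:ILP}) determine the idempotents up to merging them in consecutive blocks of a fixed length $r$. We then show that $r\leq2$, and that $r=2$ occurs in exactly three families.

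\section{Preliminaries and the main results}
For a $P$-polynomial scheme put $b_i=p^i_{1,i+1}$ and $c_i=p^i_{1,i-1}$. For a $Q$-polynomial scheme put $b_i^*=q^i_{1,i+1}$, $c_i^*=q^i_{1,i-1}$ and $m=\operatorname{rank}E_1$. Let
\[
F_t=E_0+\cdots+E_t,
\]
and let $G_t$ be the group of permutations that commute with $F_t$.

Define $\theta_i$ and $\theta_w^*$ by $A_1=\sum_i\theta_iE_i$ and $|X|E_1=\sum_w\theta_w^*A_w$. Call a sequence $(s_n)$ \textit{$\beta$-recurrent} if $s_{n-1}-\beta s_n+s_{n+1}$ does not depend on $n$. We extend such sequences to all integers $n$. In a $P$- and $Q$-polynomial scheme with $D\geq3$, each of the sequences $\theta_0,\ldots,\theta_D$ and $\theta^*_0,\ldots,\theta^*_D$ has distinct terms, and both are $\beta$-recurrent for a unique real $\beta$, see Leonard~\cite{Leonard}. The Hamming, Johnson, Grassmann, dual polar and bilinear forms schemes, in their usual orderings, all have $\beta\geq2$.

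\begin{thm}\label{thm:main}
Let $\cX$ be a $P$- and $Q$-polynomial scheme with $D\geq5$, and let $1\leq t\leq D-2$. If $D\leq8$, assume that $\beta\geq2$ or $2t<D$. Then
\[
\GLP=\Aut(\cX),
\]
unless $t$ is even and, after renumbering the $A_i$ if necessary, $\cX$ is one of the following schemes with the usual ordering of its idempotents. In these cases $\GLP$ is as shown.
\[
\begin{array}{l|l|l}
\cX&\Aut(\cX)&\GLP\\ \hline
H(D,2)&S_2^D\rtimes S_D&S_2^D\rtimes S_{D+1}\\
J(2D+1,D)&S_{2D+1}&S_{2D+2}\\
\frac12H(2D+1,2)&S_2^{2D}\rtimes S_{2D+1}&S_2^{2D}\rtimes S_{2D+2}
\end{array}
\]
\end{thm}

The next two theorems each need only one of the two polynomial properties.

\begin{thm}\label{thm:Q}
Let $\cX$ be any $Q$-polynomial scheme, and let $1\leq t\leq\min(D-2,\,2D/3)$. Then $\GLP=G_r$ for a divisor $r$ of $t$ with the following properties.
\begin{enumerate}
\item[(a)] If $b_t^*+c_{t+1}^*\neq m+1$, then $r=1$, so that $\GLP=\Aut(\cX)$.
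\item[(b)] If $c_t^*\geq1$ and $b_{t+1}^*\geq1$, then $r\leq2$.
\end{enumerate}
\end{thm}

For a graph $\Gamma$, let $\Gamma^t$ join the distinct vertices at distance at most $t$. Its independent sets are the codes of minimum distance greater than $t$. Hence $\Aut(\Gamma^t)$ is the full permutation symmetry group of the $0/1$ program for the largest such code.

\begin{thm}\label{thm:P}
Let $\Gamma$ be any distance-regular graph of diameter $D$, and let $1\leq t\leq D-2$. Assume that $t\leq2D/3$ or that $\Gamma$ is $Q$-polynomial. Then $\Aut(\Gamma^t)=\Aut(\Gamma)$, or else $t$ is even, $\Gamma^2$ is distance-regular and $\Aut(\Gamma^t)=\Aut(\Gamma^2)$.
\end{thm}

The first assertion of the following lemma is proved for $H(D,2)$ in~\cite{AB}, and the same argument works in general.

\begin{lem}\label{lem:LP}
In a $Q$-polynomial scheme, $\GLP=G_t$ and $G_1=\Aut(\cX)$. If $r$ divides $t$, then $G_r\leq G_t$. If $F_t$ is rational, then $G=\GLP$ for every sufficiently large $N$ for which (\ref{eqn:ILP}) is feasible.
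\end{lem}

\begin{proof}
The vector $\ff^*=(N/|X|)\mathbf 1$ is LP feasible, strictly positive and fixed by all permutations. The LP feasible set is the nonnegative part of $\ff^*+\ker F_t$, and it affinely spans this space. So a permutation lies in $\GLP$ exactly when it preserves $\ker F_t$. Since permutation matrices are orthogonal, this means that it commutes with $F_t$.

In a $Q$-polynomial scheme the $\theta_w^*$ are distinct, so $G_1=\Aut(\cX)$. If $t=jr$, then $F_t$ is the orthogonal projection onto the column space of the $j^{\rm th}$ Hadamard power of $F_r$. This gives $G_r\leq G_t$.

If $F_t$ is rational, the integer solutions of the equality constraints form a coset of a fixed lattice that spans $\ker F_t$. One of them lies within a bounded distance of $\ff^*$. For large $N$, this solution and its translates by the vectors of a lattice basis are nonnegative. Then differences of feasible points span $\ker F_t$, and $G\leq G_t$.
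\end{proof}

\section{The proof of the general case}
We prove Theorems \ref{thm:Q} and \ref{thm:P} together. In the $P$-polynomial case let $e_i=A_i$ and use the matrix product. In the $Q$-polynomial case let $e_i=|X|E_i$, use the Hadamard product, and drop the stars from $b_i^*$ and $c_i^*$. In both cases $e_0$ is the identity and
\[
e_1e_i=b_{i-1}e_{i-1}+a_ie_i+c_{i+1}e_{i+1},\qquad a_i+b_i+c_i=\nu,
\]
where $\nu$ is the valency or $m$, respectively. Also $c_1=1$ and $a_0=c_0=b_D=0$.

All intervals below are intervals of integers. For $S,T\subseteq[0,D]$, let $S\cdot T$ be the set of all $h$ such that $e_h$ occurs in $e_ie_j$ for some $i\in S$ and $j\in T$. The relation $h\in i\cdot j$ is symmetric in $h,i,j$. Put $\mu(i,j)=\max(i\cdot j)$. The structure constants are nonnegative, $e_{i+1}$ occurs in $e_1e_i$, and $e_i$ occurs in $e_1e_{i+1}$. Therefore
\begin{equation}\label{eqn:lip}
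|\mu(i+1,j)-\mu(i,j)|\leq1 .
\end{equation}
Since $\mu(D-j,j)=D$, it follows that
\begin{equation}\label{eqn:window}
\mu(i,j)>t\quad\text{whenever}\quad t<i+j<2D-t .
\end{equation}

\begin{defn}
A \textit{fusion} is a partition of $[0,D]$ into cells, one of which is $\{0\}$, such that the sums of the $e_i$ over the cells span a subalgebra. A union of cells is called \textit{saturated}.
\end{defn}

If $S$ and $T$ are saturated, then so is $S\cdot T$. Write $Z=(t,D]$. For large $t$ we use the following condition:
\begin{equation}\label{eqn:I}
\text{for } 1\leq j\leq t,\quad\text{if } j\cdot Z \text{ meets } Z,\text{ then } (t-j,t]\subseteq j\cdot Z .
\end{equation}

\begin{lem}\label{lem:period}
Let $1\leq t\leq D-2$, and suppose that $t\leq2D/3$ or that (\ref{eqn:I}) holds. If $[0,t]$ is saturated in a fusion, then there is a divisor $r$ of $t$ such that the cells other than $\{0\}$ are the nonempty sets
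\[
(jr,\,jr+r]\cap[1,D],\qquad j=0,1,\ldots .
\]
\end{lem}

\begin{proof}
Let $T$ be the cell containing $1$, and let $r=\max T$, so that $r\leq t$. We first prove that $r$ divides $t$ and that $T=[1,r]$.

(Case 1: $r<t$) We use a subtraction rule. Suppose that $[0,a]$ is saturated, that a cell $T'$ has maximum $n\leq a$, and that $(a-n,a]\subseteq n\cdot(a,D]$. Then $[0,a-n]$ is saturated, because it is the complement of $(a,D]\cup\big(T'\cdot(a,D]\big)$. The last hypothesis of the rule is automatic when $a+n\leq D$.

The rule applies with $a=t$ and $T'=T$. Indeed, if $t\leq2D/3$, then $t<i+r<2t\leq2D-t$ for all $i\in(t-r,t]$, and we use (\ref{eqn:window}). Otherwise, note that $1\in Z\cdot Z$, since $Z$ contains two consecutive integers. As $Z\cdot Z$ is saturated, it contains $r$. So $r\cdot Z$ meets $Z$, and we use (\ref{eqn:I}).

Thus $[0,t-r]$ is saturated, and further subtractions of $r$ are automatic. A saturated interval $[0,a]$ with $a\geq1$ contains $T$, so it has $a\geq r$. Hence $r$ divides $t$, $2r\leq t$, and $[0,r]$ is saturated. If $[1,r]$ contained a second cell, with maximum $n<r$, then $[0,r-n]$ would be saturated. This is impossible, so $T=[1,r]$.

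(Case 2: $r=t$) Let $j\in T$, and let $i\leq t$ satisfy $t<i+j\leq D$. If $T'$ is the cell containing $i$, then $j\in T'\cdot Z$, and hence $1\in T'\cdot Z$. Since $T'\subseteq[1,t]$, this forces $t\in T'$. So $i\in T$. Consequently, if $j\in T$ and $j<t$, then $t+1-j\in T$, and then $t+2-(t+1-j)=j+1\in T$. Thus $T=[1,t]$.

In both cases $[0,jr]\cap[0,D]$ is saturated, being a product of $j$ copies of $[0,r]$. Let $T'$ be a cell in $(jr,jr+r]$ and let $i\in T'$. Then $T'\cdot[0,jr]$ contains $i-jr\in T$, so it contains $1$. This forces $jr+1\in T'$. Hence each of these intervals contains at most one cell.
\end{proof}

We call $r$ the \textit{period} of the fusion. Put
\[
K_i=e_0+\cdots+e_i,\qquad \alpha_i=\nu-b_i-c_{i+1}.
\]
Then $\alpha_0=-1$, and summing the recurrence for the $e_i$ gives
\begin{equation}\label{eqn:K}
e_1K_i=c_{i+1}K_{i+1}+\alpha_iK_i+b_iK_{i-1}\qquad(0\leq i<D),
\end{equation}
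where $K_{-1}=0$. Also $e_1K_D=\nu K_D$.

\begin{lem}\label{lem:local}
Consider a fusion of period $r\geq2$, and let $a<D$ be a positive multiple of $r$.
\begin{enumerate}
\item[(a)] $\alpha_a=-1$, that is, $b_a+c_{a+1}=\nu+1$.
\item[(b)] If $a\leq D-2$, $c_a\geq1$ and $b_{a+1}\geq1$, then $r=2$.
\item[(c)] If $a\leq D-2$ and $r=2$, then $\alpha_{a+1}=\alpha_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Work modulo the ideal spanned by $K_D$. The quotient has the basis $K_0,\ldots,K_{D-1}$. By (\ref{eqn:K}) and Favard's theorem, these are orthogonal polynomials in $e_1$ for a positive measure on $D$ points. Hence the statement that $K_h$ occurs in $K_iK_j$ is symmetric in $h,i,j$. The image of the fusion subalgebra is spanned by the $K_i$ with $r\mid i$. So, if $r\nmid h$, then $K_h$ does not occur in $K_a^2$, and $K_a$ does not occur in $K_hK_a$.

Taking $h=1$ and $K_1=e_1+1$ proves (a). Next, $c_2K_2=(e_1-\alpha_1)(e_1+1)-b_1$. By (a) and (\ref{eqn:K}), the coefficients of $K_a$ and $K_{a+1}$ in $c_2K_2K_a$ are
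\[
b_ac_a+b_{a+1}c_{a+1}-b_1\qquad\text{and}\qquad c_{a+1}(\alpha_{a+1}-\alpha_1).
\]
Under the hypotheses of (b), the first is at least $b_a+c_{a+1}-b_1=\nu+1-b_1>0$. Therefore $r$ divides $2$. If $r=2$, then $K_2K_a$ involves only even indices, so the second coefficient vanishes.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:Q}}]
Let $\cF$ be the smallest space of matrices that contains $I$, $J$ and $F_t$ and is closed under both products. Every element of $\cF$ commutes with $G_t$. Closure under the matrix product shows that $\cF$ is spanned by the sums of the $E_i$ over the cells of a partition. Closure under the Hadamard product shows that this partition is a fusion, and $[0,t]$ is saturated in it.

Let $r$ be the period given by Lemma \ref{lem:period}. Then $F_r\in\cF$, so $G_t\leq G_r$. Lemma \ref{lem:LP} gives $\GLP=G_t=G_r$. Now apply Lemma \ref{lem:local} with $a=t$.
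\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:P}}]
Suppose first that $\Gamma$ is $Q$-polynomial. Cioab\u a, Koolen and Terwilliger~\cite{CKT} proved that the vertices at distance $D-1$ or $D$ from any vertex $x$ induce a connected subgraph. Since geodesics extend, the same holds for the vertices at distance greater than $t$ from $x$. The set $j\cdot Z$ consists of the distances from these vertices to a fixed vertex at distance $j$ from $x$. For $j\leq t$ it is therefore an interval with least element $t+1-j$, and (\ref{eqn:I}) holds.

So Lemma \ref{lem:period} applies, under either hypothesis, to the fusion generated by $A_0+\cdots+A_t$. As before, $\Aut(\Gamma^t)=\Aut(\Gamma^r)$ for its period $r$. The numbers $c_t$ and $b_{t+1}$ are positive integers, so $r\leq2$ by Lemma \ref{lem:local}. If $r=2$, the cell sums are the distance matrices of $\Gamma^2$, which is therefore distance-regular.
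\end{proof}

\section{The proof of the $P$- and $Q$-polynomial case}
Throughout this section $\cX$ is $P$- and $Q$-polynomial with $D\geq5$. We use the notation of Section 3 for $e_i=|X|E_i$ and restore the stars. Thus $\alpha_i=m-b_i^*-c_{i+1}^*$, while $b_w$ and $c_w$ refer to the graph. We regard $e_i$ and $K_i$ as functions of the distance $w$.

Terwilliger~\cite{T87} proved that if $\beta=-2$, then the graph is an odd graph, a folded $(2D+1)$-cube, or a $D$-cube with $D$ even. In each case a renumbering of the $A_i$ turns $\cX$ into one of the three schemes of Theorem \ref{thm:main}, with $\beta=2$. So we assume that
\[
\beta\neq-2 .
\]

A \textit{Leonard pair} is a pair of linear maps, each of which is irreducible tridiagonal in some eigenbasis of the other. Each map then has distinct eigenvalues. We use four known results.

\begin{enumerate}
\item[(F1)] (Parameter arrays \cite{T01,T04}.) Let $\theta_0,\ldots,\theta_d$ and $\theta_0^*,\ldots,\theta_d^*$ be $\beta$-recurrent sequences with distinct terms, and put $\vartheta_n=\sum_{h<n}(\theta_h-\theta_{d-h})/(\theta_0-\theta_d)$. Together with nonzero scalars $\varphi_n,\phi_n$, they form a \textit{parameter array} if, for $1\leq n\leq d$,
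\begin{align*}
\varphi_n&=\phi_1\vartheta_n+(\theta_n^*-\theta_0^*)(\theta_{n-1}-\theta_d),\\
\phi_n&=\varphi_1\vartheta_n+(\theta_n^*-\theta_0^*)(\theta_{d-n+1}-\theta_0).
\end{align*}
Given a parameter array, the maps $v_n\mapsto\theta_nv_n+v_{n+1}$ and $v_n\mapsto\theta_n^*v_n+\varphi_nv_{n-1}$ on the span of $v_0,\ldots,v_d$ form a Leonard pair, with the eigenvalues in the given orders. Here $v_{-1}=v_{d+1}=0$.

The scheme $\cX$ has a parameter array with $d=D$, and the functions $u_i=e_i/e_i(0)$ satisfy
\[
u_i(w)=\sum_{n=0}^D\prod_{h=0}^{n-1}\frac{(\theta_i-\theta_h)(\theta_w^*-\theta_h^*)}{\varphi_{h+1}},\qquad
\frac{u_i(w)}{u_D(w)}=\sum_{n=0}^D\prod_{h=0}^{n-1}\frac{(\theta_i-\theta_{D-h})(\theta_w^*-\theta_h^*)}{\phi_{h+1}}.
\]
The second formula is the first one for the reversed order of the $\theta_i$.

\item[(F2)] (Askey--Wilson relations \cite{TV}.) Let $(M,M')$ be a Leonard pair of dimension at least $4$. In an eigenbasis of $M'$ in which $M$ is tridiagonal, let $s_i$ and $d_i$ be the diagonal entries of $M'$ and $M$. Then $(s_i)$ is recurrent. There are polynomials $R,R'$ of degree at most $2$ such that, for every index $i$ of the basis,
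\[
R(s_i)=(s_i-s_{i-1})(s_i-s_{i+1}),\qquad d_iR(s_i)=R'(s_i).
\]

\item[(F3)] (Balanced set condition \cite{T95}.) Write $\Gamma_j(x)$ for the set of points at distance $j$ from $x$. If $f$ is in the column space of $E_1$, and $x,y$ are at distance $w\geq1$, then
\[
\sum_{z\in\Gamma_1(x)\cap\Gamma_j(y)}f(z)-\sum_{z\in\Gamma_j(x)\cap\Gamma_1(y)}f(z)
=p_{1j}^w\,\frac{\theta_1^*-\theta_j^*}{\theta_0^*-\theta_w^*}\,\big(f(x)-f(y)\big).
\]

\item[(F4)] (Dual bipartite graphs \cite{DT,Nomura}, see also \cite[Section 5]{DKT}.) Suppose that a distance-regular graph has valency at least $3$, diameter $d\geq6$, and a $Q$-polynomial ordering with $q_{1i}^i=0$ for all $i$. Then it is $H(d,2)$, $J(2d,d)$ or $\frac12H(2d,2)$. By the classification of graphs with two $Q$-polynomial orderings~\cite{Dickie}, the usual ordering is the only one of these graphs that has $\beta\neq-2$.
\end{enumerate}

The first two lemmas establish (\ref{eqn:I}) for the Krein parameters. They take the place of the connectivity theorem used for graphs.

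\begin{lem}\label{lem:three}
Let $(\theta_n)$, $(\Lambda_n)$ and $(\Phi_n-\Lambda_n\theta_{n-1})$ be any $\beta$-recurrent sequences, with $\Phi_l=0$. For $n\geq l$ put $\pi_n(y)=\prod_{l\leq h<n}(y-\theta_h)$, and define a linear map on polynomials by
\[
\cL\pi_n=\Lambda_n\pi_n+\Phi_n\pi_{n-1}.
\]
If $i>l$ and $\theta_l,\ldots,\theta_{i+1}$ are distinct, then there are scalars $\rho_-,\rho_0,\rho_+$ such that
\[
(\cL g)(\theta_i)=\rho_-g(\theta_{i-1})+\rho_0g(\theta_i)+\rho_+g(\theta_{i+1})
\]
for all polynomials $g$. If $\Phi_{i+1}\neq0$, then $\rho_+\neq0$.
\end{lem}

\begin{proof}
Shift the indices so that $l=0$. The four functionals in the statement vanish on $\pi_n$ for $n>i+1$, and the three evaluations are independent. So we must show that finitely many $4\times4$ minors vanish. These minors are polynomials in $\beta$ and the initial values of the sequences. We may therefore take $\beta$ and $(\theta_n)$ to be generic.

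The admissible pairs $(\Lambda,\Phi)$ form a space of dimension $5$, and those satisfying the assertion form a subspace. Fix $d>i$, and let $\vartheta^{(d)}$ be the sequence $\vartheta$ of (F1) for this $d$. It is $\beta$-recurrent, and vanishes at $0$ and $d+1$ but not in between. For generic $\Lambda$ and $c$, the choice
\[
\Phi_n=c\,\vartheta^{(d)}_n+(\Lambda_n-\Lambda_0)(\theta_{n-1}-\theta_d)
\]
gives a parameter array with $\theta^*=\Lambda$, $\varphi=\Phi$ and $\phi_1=c$. Take $v_n=\pi_n$ in (F1). The first map is multiplication by $y$ modulo $\pi_{d+1}$, whose left eigenvectors are the evaluations at the $\theta_h$. The second map is $\cL$. So the assertion holds for these pairs.

Pairs of this form span a space of dimension $4$ that contains $(0,\vartheta^{(d)})$ and allows every $\Lambda$. Since $\vartheta^{(d)}$ and $\vartheta^{(d+1)}$ are independent, two values of $d$ give the whole space.

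Finally, $g=\pi_{i+1}$ gives $\Phi_{i+1}\pi_i(\theta_i)=\rho_+\pi_{i+1}(\theta_{i+1})$.
\end{proof}

\begin{lem}\label{lem:gap}
If $D-j<i<D$ and $q_{i-1,D}^j=q_{i,D}^j=0$, then $q_{i+1,D}^j=0$. Consequently, (\ref{eqn:I}) holds for every $t\leq D-2$.
\end{lem}

\begin{proof}
Put $l=D-j$. The second formula in (F1) is a Newton interpolation formula in $\theta_i$, with nodes $\theta_D,\theta_{D-1},\ldots$. Its coefficients are divided differences. Expressing $u_D(w)\prod_{h<n}(\theta^*_w-\theta^*_h)$ in this way and substituting in the first formula, we find that the coefficient of $u_j$ in $u_iu_D$ is
\[
\sum_{n=l}^D\kappa_n\prod_{h=0}^{n-1}(\theta_i-\theta_h),\qquad
\kappa_n=\frac{\phi_1\cdots\phi_n}{\varphi_1\cdots\varphi_n}\prod_{\substack{0\leq h\leq n\\ h\neq l}}\frac1{\theta_{D-l}-\theta_{D-h}} .
\]
Let $g=\sum_{n=l}^D\kappa_n\pi_n$. Then, for $l\leq i\leq D$, we have $q^j_{i,D}=0$ exactly when $g(\theta_i)=0$.

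If $\beta=\zeta+\zeta^{-1}\neq\pm2$, then $\zeta^n\neq1$ for $1\leq n\leq D$, because $\theta_n\neq\theta_0$. In this case
\[
\vartheta_n=\frac{(\zeta^n-1)(\zeta^{D+1-n}-1)}{(\zeta-1)(\zeta^D-1)} .
\]
If $\beta=2$, then $\vartheta_n=n(D+1-n)/D$. Hence $\vartheta_n\neq0$ for $1\leq n\leq D$, and for these $n$ we may define
\[
\Lambda_{n-1}=\frac{\phi_n}{\vartheta_n},\qquad \Phi_n=(\theta_{D-n}-\theta_{D-l})\frac{\varphi_n}{\vartheta_n}.
\]
For $l<n\leq D$ we have $\Phi_n\neq0$ and $\kappa_{n-1}\Lambda_{n-1}+\kappa_n\Phi_n=0$.

We claim that these values extend to sequences as in Lemma \ref{lem:three}. Suppose that $\beta\neq2$. The $\beta$-recurrent sequences are the combinations of $1$, $z$ and $z^{-1}$, where $z=\zeta^n$. Write $\theta_n=\eta_0+\eta_+z+\eta_-z^{-1}$. In (F1), the factor $\theta_n^*-\theta_0^*$ is divisible by $z-1$. The factors $\theta_{n-1}-\theta_D$ and $\theta_{D-n+1}-\theta_0$ are divisible by $z-\zeta^{D+1}$. So $\varphi_n/\vartheta_n$ and $\phi_n/\vartheta_n$ are $\beta$-recurrent. Their coefficients of $z$ are $c\,\eta_+\zeta^{-1}$ and $c\,\eta_-\zeta^{-D-1}$, with the same constant $c$.

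It follows that $z^2$ has coefficient $c\,\eta_+\eta_-\zeta^{-D-1}$ in both $\Phi_n$ and $\Lambda_n\theta_{n-1}$. Replacing $\zeta$ by $\zeta^{-1}$ shows that the coefficients of $z^{-2}$ also agree. Thus $\Phi_n-\Lambda_n\theta_{n-1}$ is $\beta$-recurrent, and clearly $\Phi_l=0$. The claim consists of identities between rational functions of $\beta$, $\phi_1$ and the first three terms of $\theta$ and $\theta^*$. Their denominators do not vanish at our parameter array when $\beta=2$, so that case follows by continuity.

Now $\cL g=\kappa_D\Lambda_D\pi_D$, which vanishes at $\theta_i$ for $l\leq i<D$. Lemma \ref{lem:three} gives the first assertion.

For the second, put $\delta=D-t\geq2$. Suppose that $i\in(t-j,t]$ is not in $j\cdot Z$. Then $\mu(i,j)\leq t$, so $i-\delta\geq D-j$ by (\ref{eqn:window}). By (\ref{eqn:lip}), $q_{i',D}^j=0$ for $i'=i-\delta+1$ and $i'=i-\delta+2$. The first assertion gives $\mu(D,j)\leq i-\delta$. By (\ref{eqn:lip}) again, $\mu(h,j)<i$ for all $h\in Z$. So $j\cdot Z$ does not meet $Z$.
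\end{proof}

We now restrict the functions $K_0,\ldots,K_{D-1}$ to $\{1,\ldots,D\}$, where $K_D$ vanishes. They form a basis of $\mathbb R^D$. Let $M$ be multiplication by $\theta_w^*$. By (\ref{eqn:K}), $M$ is irreducible tridiagonal in this basis, with diagonal entries $\alpha_i$.

Choose $\xi\neq0$ with $\xi^2=\beta+2$. Since $\theta^*$ is $\beta$-recurrent, we can write
\begin{equation}\label{eqn:factor}
\theta^*_a-\theta^*_{a'}=[a'-a]\,g_{a+a'},
\end{equation}
where $[n]$ and $g_n$ both satisfy $s_{n+1}=\xi s_n-s_{n-1}$, with $[0]=0$ and $[1]=1$. Neither $[w]$ nor $g_w$ vanishes for $1\leq w\leq D$. For these $w$ define the real numbers
\[
B_w=\xi\, b_w\frac{g_{w+1}}{g_w},\qquad C_w=\xi\, c_w\frac{[w-1]}{[w]} .
\]
The only ones that vanish are $B_D$ and $C_1$. For $y\in\mathbb R^D$ put
\[
(Ly)_w=B_w(y_{w+1}-y_w)+C_w(y_{w-1}-y_w).
\]

\begin{lem}\label{lem:pair}
For $0\leq i<D$ we have $LK_i=(\theta_i+\theta_{i+1}-\theta_0-\theta_1)K_i$. Hence $(M,L)$ is a Leonard pair. Moreover, $B_wC_{w+1}>0$ for $1\leq w<D$.
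\end{lem}

\begin{proof}
Let $f$ be in the column space of $E_1$, and let $W=\operatorname{diag}(f)$. The $Q$-polynomial property gives $E_hWE_j=0$ for $|h-j|>1$. So the matrix
\[
Y=WF_i-F_iW=E_{i+1}WE_i-E_iWE_{i+1}
\]
satisfies $A_1Y+YA_1=(\theta_i+\theta_{i+1})Y$. If $x$ and $y$ are at distance $w\geq1$, then $Y_{xy}=K_i(w)(f(x)-f(y))/|X|$. Choose $f$ with $f(x)\neq f(y)$ and apply (F3). We obtain
\[
\sum_j p^w_{1j}\,\frac{\theta_0^*+\theta_1^*-\theta_w^*-\theta_j^*}{\theta_0^*-\theta_w^*}\,K_i(j)=(\theta_i+\theta_{i+1})K_i(w).
\]
By (\ref{eqn:factor}), the coefficients for $j=w+1$ and $j=w-1$ are $B_w$ and $C_w$. Subtracting $K_i(w)$ times the equation for $i=0$ proves the formula.

The $K_i$ are orthogonal for a positive measure on $\{1,\ldots,D\}$. So $L$ is self-adjoint for this measure, which gives the last assertion.
\end{proof}

\begin{lem}\label{lem:diag}
In the setting of (F2), the following hold.
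\begin{enumerate}
\item[(a)] If $d_i=c$ for three indices, then $d_i=c$ whenever $s_i\notin\{s_{i-1},s_{i+1}\}$. This includes every index other than the first and the last.
\item[(b)] If $d_i=c$ for all $i$, then $S=\operatorname{diag}((-1)^i)$ anticommutes with $M-cI$ and reverses the order of the eigenspaces of $M$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), $R'-cR$ has three roots, so it is zero. In (b), the anticommutation is immediate, so $S$ permutes the eigenspaces of $M$ nontrivially. Since $S$ commutes with $M'$, this permutation is an automorphism of the path that $M'$ defines on these eigenspaces.
\end{proof}

Part (a) will be applied to the indices $0$, $r$ and $2r$. The next lemma deals with the case $2r\geq D$, in which the third index is not available.

\begin{lem}\label{lem:two}
Let $1\leq t\leq D-2$. If $K_t$ takes only two values on $\{1,\ldots,D\}$, then $D\leq8$ and $\beta<2$.
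\end{lem}

\begin{proof}
Let $y=K_t$. Then $Ly=-\lambda y$ with $\lambda\neq0$, because the eigenvalues of $L$ are distinct. Call the two values $y_+=y_1$ and $y_-$, and regard $y$ as a word in the signs $+$ and $-$. Put $\lambda_\pm=\lambda y_\pm/(y_\pm-y_\mp)$ and $\sigma_w=B_w+C_w$.

Every position has a neighbor of the opposite sign. Otherwise the recurrence would give two consecutive zeros, and then $y=0$. So every run of equal signs is \textit{single} or \textit{double}, and the first and last runs are single. For a run of sign $\pm$, the recurrence says that
\begin{equation}\label{eqn:runs}
\sigma_w=\lambda_\pm\ \text{ if the run is }\{w\},\qquad
C_w=B_{w+1}=\lambda_\pm\ \text{ if it is }\{w,w+1\}.
\end{equation}
In particular $B_1=\lambda_+$, and $C_D=\lambda_\pm$ according to the last sign.

(Step 1: single runs) Suppose that some sign has three single runs. Since $\theta_0^*,\ldots,\theta_D^*$ are distinct, Lemma \ref{lem:diag}(a) for $(L,M)$ gives $\sigma_w=\lambda_+$ for $1\leq w<D$.

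If there were no double run, then $\lambda_-=\sigma_2=\lambda_+$. So $y_-=-y_+$, and all the $\sigma_w$ would be equal. Then $y$ would be a multiple of $SK_0$, and hence of $K_{D-1}$ by Lemma \ref{lem:diag}(b). This contradicts $t\leq D-2$.

So a double run exists. Any double run $\{w,w+1\}$ has $C_w\neq\sigma_w$. Therefore it has sign $-$, and $\lambda_-\neq\lambda_+$. It follows that there is no single $-$ run before position $D$. The word is thus
\begin{equation}\label{eqn:special}
({+}{-}{-})^j\,{+}\quad\text{with } j\geq2,\text{ possibly followed by }{-}.
\end{equation}
In every other case each sign has at most two single runs.

(Step 2: double runs) We show that, for any number $c$, at most four of the numbers $B_1,\ldots,B_{D-1},C_2,\ldots,C_D$ equal $c$. We may assume that $c\neq0$. Write $\theta^*_{w-1}+\theta^*_{w+1}=\beta\theta_w^*+\gamma$. All the points $(a,b)=(\theta_w^*,\theta^*_{w\pm1})$ lie on one conic
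\[
\mathcal C:\quad a^2-\beta ab+b^2-\gamma(a+b)=\text{constant}.
\]
By Lemma \ref{lem:pair}, $L$ does not increase the degree of a polynomial in $\theta^*$. Apply $L$ to $(\theta^*-a)(\theta^*-a')$, where $a'=\beta a+\gamma-b$, and evaluate at $w$. This gives a polynomial $H(a,b)$ of degree at most $2$, independent of $w$, such that
\[
H(a,b)=(b-a)(2b-\beta a-\gamma)\cdot
\begin{cases}B_w&\text{at }(\theta_w^*,\theta_{w+1}^*),\\ C_w&\text{at }(\theta_w^*,\theta_{w-1}^*),\end{cases}
\qquad 1\leq w\leq D .
\]
So the equalities being counted give distinct zeros on $\mathcal C$ of
\[
H_c=H-c\,(b-a)(2b-\beta a-\gamma).
\]
Since $C_1=0$, we have $H_c(\theta_1^*,\theta_0^*)\neq0$. If $\mathcal C$ is irreducible, B\'ezout's theorem gives at most four zeros.

If $\mathcal C$ is reducible, then $\theta^*$ is an arithmetic progression, or a translate of a geometric progression with real ratio other than $\pm1$. In particular $\theta_{D+1}^*$ differs from all earlier terms. One line of $\mathcal C$ contains $(\theta_1^*,\theta_0^*)$. The other contains $(\theta_D^*,\theta^*_{D+1})$, where $H_c\neq0$ because $B_D=0$. Each line therefore contains at most two zeros.

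(Step 3: the bound on $D$) By (\ref{eqn:runs}), a double run supplies two equalities for its sign, and an end run supplies one. So there is at most one double $+$ run. There are at most two double $-$ runs, and at most one if the last sign is $-$. In case (\ref{eqn:special}) this gives $D=7$.

Otherwise, $+$ occupies at most four positions, in at most three runs. If the last sign is $-$, the same holds for $-$. If the last sign is $+$, there are at most two $-$ runs. In either case $D\leq8$.

(Step 4: the bound on $\beta$) Suppose that $\beta\geq2$, and take $\xi\geq2$. Then $[w-1]/[w]$ is strictly increasing and $c_w$ is nondecreasing, so
\[
0=C_1<C_2<\cdots<C_D .
\]
By Lemma \ref{lem:pair}, $g_{w+1}/g_w>0$ for $1\leq w<D$. The map $x\mapsto1/(\xi-x)$ is increasing where it is positive. It sends $g_{w+2}/g_{w+1}$ to $g_{w+1}/g_w$, and $[n-1]/[n]$ to $[n]/[n+1]$. Starting from $g_D/g_{D-1}>[0]/[1]$, we get $g_2/g_1>[D-2]/[D-1]$. Every distance-regular graph has $b_1\geq c_{D-1}$, see \cite[Proposition 4.1.6]{BCN}. Hence $B_1>C_{D-1}$.

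By (\ref{eqn:runs}), there is no double $+$ run. There is at most one double $-$ run, and if there is one, the last sign is $+$. This excludes (\ref{eqn:special}), so there are at most two $+$ runs. The word is then ${+}{-}{-}{+}$, or it alternates and has length at most $4$. This contradicts $D\geq5$.
\end{proof}

The last lemma uses the extended $Q$-bipartite double of Martin, Muzychuk and Williford~\cite{MMW}. We recall their construction, and then show that in our situation it is $P$-polynomial.

\begin{lem}\label{lem:double}
If $\alpha_i=-1$ for $0\leq i<D$, then $\cX$ is $H(D,2)$, $J(2D+1,D)$ or $\frac12H(2D+1,2)$, with the usual ordering of its idempotents.
\end{lem}

\begin{proof}
Lemma \ref{lem:diag}(b) for $(M,L)$ gives
\begin{equation}\label{eqn:reflect}
\theta_w^*+1=-(\theta^*_{D+1-w}+1)\qquad(1\leq w\leq D).
\end{equation}
Let $\tilde X=X\times\{\pm1\}$. For a pair of points of $\tilde X$, let $\epsilon$ be the product of their signs. Define matrices on $\tilde X$ by
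\[
\tilde e_i=\epsilon^i(e_{i-1}+e_i)\qquad(0\leq i\leq D+1),
\]
where $e_{-1}=e_{D+1}=0$. The matrices $\tilde e_i/|\tilde X|$ are orthogonal idempotents with sum $I$. Put $b^*_{-1}=c^*_{D+1}=m+1$. The equations $b_i^*+c_{i+1}^*=m+1$ give
\[
\tilde e_1\odot\tilde e_i=b^*_{i-2}\,\tilde e_{i-1}+c^*_{i+1}\,\tilde e_{i+1},
\]
with the terms outside the range omitted. So these idempotents define a $Q$-polynomial scheme with $D+1$ classes and all $\tilde q_{1i}^i=0$.

Its relations are the level sets of $\tilde e_1=\epsilon(\theta_w^*+1)$. By (\ref{eqn:reflect}), they are $\tilde R_0,\ldots,\tilde R_{D+1}$, where $\tilde R_w$ consists of the pairs with equal signs at distance $w$ and the pairs with opposite signs at distance $D+1-w$.

Let $h\leq w-2$, and take $(x,1)$ and $(y,1)$ with $x,y$ at distance $h$. Suppose that a point over $z\in X$ is in relation $\tilde R_1$ with the first and $\tilde R_w$ with the second. The distances from $z$ to $x$ and $y$ are then $1$ and $w$, or $D$ and $D+1-w$. Both possibilities violate the triangle inequality. Thus $\tilde p^h_{1w}=0$. If $h=w-1$, the second possibility is realized by extending a geodesic from $x$ through $y$.

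Hence $\tilde R_1$ is a distance-regular graph of diameter $D+1\geq6$ and valency at least $3$. Its dual eigenvalues begin with $\theta^*_0+1,\ldots,\theta_D^*+1$, so it has the same $\beta$. By (F4), we may identify $\tilde X$ with one of the following:
\begin{itemize}
\item all vectors in $\{\pm1\}^{D+1}$;
\item the vectors in $\{\pm1\}^{2D+2}$ with sum $0$;
\item the vectors in $\{\pm1\}^{2D+2}$ with product $1$.
\end{itemize}
The column space of $\tilde e_1$ consists of the linear forms $\sum_j\omega_jz_j$ in the coordinates.

The function $(x,\pm1)\mapsto\pm1$ lies in this space. We claim that it is a coordinate, up to sign. In the first and third cases, squaring it gives $\omega_i\omega_j=0$ for $i\neq j$. In the second case, exchanging two unequal coordinates shows that $\omega_i-\omega_j\in\{0,\pm1\}$. So the $\omega_j$ take two values, which differ by $1$. If each occurred twice, the form would take at least three values. This proves the claim.

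So $X$ is obtained from $\tilde X$ by fixing one coordinate, its graph is the induced subgraph, and the column space of $F_1$ consists of the restricted linear forms. This gives the three stated schemes.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Let $\cF$ be as in the proof of Theorem \ref{thm:Q}. By Lemmas \ref{lem:gap} and \ref{lem:period}, its fusion has a period $r$ dividing $t$, and $\GLP=G_r$. If $r=1$, then $\GLP=\Aut(\cX)$. Assume that $r\geq2$.

Suppose that $2r\geq D$. Then $r=t$ and $\dim\cF=3$. Since $\cF$ contains $I$ and $J$ and is closed under $\odot$, it has a basis of three $0/1$ matrices with disjoint supports, one of which is $I$. So $K_t$ takes only two values on $\{1,\ldots,D\}$. Lemma \ref{lem:two} gives $D\leq8$ and $\beta<2$. As $2t\geq D$, this contradicts the hypothesis.

Hence $2r<D$, and $\alpha_0=\alpha_r=\alpha_{2r}=-1$ by Lemma \ref{lem:local}(a). Lemma \ref{lem:diag}(a) gives
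\[
b_i^*+c_{i+1}^*=m+1\qquad(0\leq i\leq D-2).
\]
Each summand is at most $m$, so each is at least $1$. Since $r+1\leq D-2$, Lemma \ref{lem:local}(b) with $a=r$ gives $r=2$. In particular $t$ is even. Also $\alpha_{D-1}=-1$, by Lemma \ref{lem:local}(a) if $D$ is odd and by Lemma \ref{lem:local}(c) if $D$ is even. Lemma \ref{lem:double} shows that $\cX$ is one of the three schemes.

Conversely, let $\cX$ be one of these schemes and let $t$ be even. Identify $X$ with the set of pairs $\{z,-z\}$ in $\tilde X$. The column space of $F_t$ consists of the homogeneous polynomials of degree $t$ in $z$. These are well defined on pairs, and the space is preserved by every automorphism of $\tilde X$. So $\GLP\neq\Aut(\cX)$, and the argument above gives $\GLP=G_2$.

Finally, $c_2^*K_2(w)=(\theta_w^*+1)^2-b_1^*$. Its level sets on $\{1,\ldots,D\}$ are the sets $\{w,D+1-w\}$. Thus $G_2$ is the automorphism group of the folded cube, the folded Johnson graph or the folded halved cube, respectively. These are the groups in the table, see \cite[Sections 9.1 and 9.2]{BCN}.
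\end{proof}

\section{The significance of the results and future research}
Theorem \ref{thm:main} identifies the group that the LP relaxation makes available for isomorphism pruning, without any computation on the $|X|$ variables. Let $D\geq5$ and $1\leq t\leq D-2$.
\begin{itemize}
\item For $t$-$(v,D,\lambda)$ designs with $v\geq2D$, the group is $S_v\times S_2$ if $v=2D$, it is $S_{v+1}$ if $v=2D+1$ and $t$ is even, and it is $S_v$ otherwise.
\item Subspace designs, designs in polar spaces and designs in the bilinear forms schemes have no hidden symmetries.
\item For orthogonal arrays we obtain the groups predicted in~\cite{AB}.
\end{itemize}
In all these cases Lemma \ref{lem:LP} shows that the same group is the full symmetry group $G$ of the ILP, once $N$ is feasible and large. Moreover, no $P$- and $Q$-polynomial scheme with $D\geq9$ that remains to be discovered can have a hidden symmetry at a strength $t\leq D-2$.

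The restriction $t\leq D-2$ is necessary. In $H(D,2)$ with $t=D-1$, the kernel of $F_t$ is spanned by the parity function, so $\GLP\cong S_{2^{D-1}}\wr S_2$. For $D=3$ this is the group of order $1152$ reported in~\cite{AB}.

Three questions remain. First, Theorem \ref{thm:main} leaves open the cases with $5\leq D\leq8$, $2t\geq D$ and $\beta<2$. Its proof shows that any further example there must have $\dim\cF=3$, so that $\cF$ is the algebra of a strongly regular graph. We conjecture that there is no further example. Second, we do not know whether the bound $t\leq2D/3$ can be removed from Theorems \ref{thm:Q} and \ref{thm:P}. Third, we conjecture that $r\leq2$ in Theorem \ref{thm:Q} for every $Q$-polynomial scheme, without the inequalities in part (b).

\end{document}
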